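# The Worst-Case Cost of Local Optimality in High-Dimensional Discrete Optimization via Simulation with Lipschitz Objectives

Claude

*Autonomous unpublished manuscript*

We determine, up to lower-order factors, the worst-case simulation effort needed to find an approximate local optimum of a high-dimensional Lipschitz objective. The feasible region is $\{0,\dots,n\}^D$, replications are independent and normal with variance $\sigma^2$, and a unit move changes the objective by at most $\Lambda$. The goal is a solution that no neighbor improves by more than $\delta$. If $\Lambda/\delta\ge 1+\varepsilon$ for a fixed $\varepsilon>0$ and $\ln(Dn\Lambda/\delta)=o(D)$, the minimax number of replications is
$$(1+\sigma^2/\delta^2)\,(D^2n\Lambda/\delta)^{1+o(1)}.$$
In this regime, no most promising area and no sampling distribution can substantially outperform unit-step neighbor descent in the worst case, even on unimodal objectives. For fixed $\Lambda/\delta>1$, the nearly linear dependence on $n$ sets in between dimensions of order $\ln n/\ln\ln n$ and $\ln n$. We also give a hyperbox sampling algorithm that removes this dependence when the objective is convex. For fixed $\Lambda/\delta>1$, its cost is then $D^2(1+\sigma^2/\delta^2)$ up to logarithmic factors, and we prove a matching lower bound.

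*Key words*: optimization via simulation; random search; local optimality; minimax complexity

## 1. Introduction

In *discrete optimization via simulation* (DOvS), integer decisions such as stock levels or buffer sizes are chosen to minimize an expectation that can only be estimated by simulation. With $D$ decisions, each ranging from $0$ to $n$, there are far too many solutions to simulate them all. Many algorithms therefore aim for a local optimum.

One family of algorithms concentrates its sampling in a shrinking *most promising area* (MPA). COMPASS (Hong and Nelson 2006) uses the Voronoi cell of the sample best solution, and Hong and Nelson (2007) give a general convergence framework. Because COMPASS becomes very slow as $D$ grows, Xu et al. (2013) proposed the adaptive hyperbox algorithm (AHA). In their model, each iteration of AHA reduces the volume of the MPA by a factor exponential in $D$. If an MPA could shrink at this rate while retaining a local optimum, a number of iterations logarithmic in $n$ would suffice in any dimension. Their model starts the search at the optimum, however, and their convergence result is asymptotic. They leave open how well any such algorithm can scale.

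Finite-time guarantees are available under additional structure. Examples include $L^\natural$-convex objectives (Zhang et al. 2020) and objectives with strongly convex descent paths on a graph (Nguyen et al. 2019). Without structure, local search needs exponentially many evaluations in $D$ (Aldous 1983, Aaronson 2006, Zhang 2009). Those lower bounds use objectives with enormous jumps between neighbors. They do not address models in which one more unit of a resource has a bounded effect on performance.

Related lower bounds are known for continuous problems. Ou et al. (2026) use nested hidden paths to show that gradient descent is nearly optimal for unconstrained smooth problems in every fixed dimension of at least six. Their class places no bound on the ratio of slope to tolerance. Kornowski and Shamir (2022) and Kornowski (2026) study approximate stationarity for Lipschitz functions on Euclidean space. For the lattice problem with a fixed ratio of slope to tolerance, we know of no earlier lower bound that is polynomial in $n$ or superlinear in $D$.

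Our main result is that, for Lipschitz objectives in high dimension, the simplest method is nearly optimal in the worst case. That method examines the neighbors of the current solution, moves one step, and repeats. The lower bound covers all randomized algorithms and nearly matches in dimension, range, tolerance, and noise simultaneously. For a fixed ratio of slope to tolerance above one, it requires only that $D$ grow faster than $\ln n$. It implies that every algorithm must be either exponential in $D$ or nearly linear in $n$.

We then show that a rapidly shrinking MPA is attainable for convex Lipschitz objectives. A single algorithm, which need not know whether the objective is convex, achieves our high-dimensional upper bounds for both classes.

We formulate the problem in §2 and state the lower bounds in §3. In §4 we present the algorithms and compare the bounds, and we conclude in §5. The main lower bound is proved in the appendix.

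## 2. Background

We consider the problem
$$\text{Minimize } g(\mathbf x)=\mathrm E[G(\mathbf x)]\quad\text{subject to }\mathbf x\in\Theta=\{0,1,\dots,n\}^D,$$
where $n,D\ge1$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $x^{(d)}$ is the $d$th coordinate of $\mathbf x$, $\mathbf e_d$ is the $d$th unit vector, and $a_+=\max\{a,0\}$. Two solutions are *neighbors* if their distance is one. Only points of $\Theta$ can be simulated.

**Assumption 1.** *Replications are independent, and $G(\mathbf x)$ is normal with mean $g(\mathbf x)$ and known variance $\sigma^2\ge0$.*

**Assumption 2.** *For a known $\Lambda$, $|g(\mathbf x)-g(\mathbf y)|\le\Lambda\|\mathbf x-\mathbf y\|$ for all $\mathbf x,\mathbf y\in\Theta$.*

Let $\mathcal L$ be the class of objectives satisfying Assumption 2. Let $\mathcal L_c\subseteq\mathcal L$ consist of those that are restrictions of convex functions on $[0,n]^D$.

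**Definition.** A solution $\mathbf x$ is a *$\delta$-local minimum* if $g(\mathbf x)\le g(\mathbf y)+\delta$ for every neighbor $\mathbf y$.

Here $\delta>0$ plays the role of the tolerance in the stopping test of Xu et al. (2013, §3.1.1). We write
$$K=\Lambda/\delta,\qquad s=\sigma^2/\delta^2,\qquad R=DnK.$$
Any two objective values differ by at most $\delta R$. We assume $K>1$, since otherwise every solution is a $\delta$-local minimum.

An algorithm may be randomized, and it may place each replication anywhere in $\Theta$ using all earlier observations.

**Definition.** For a class $\mathcal G$, the *minimax cost* $Q(\mathcal G)$ is the infimum of the worst-case expected number of replications, over algorithms that return a $\delta$-local minimum with probability at least $0.9$ for every $g\in\mathcal G$.

Our algorithms have an error probability $\alpha\in(0,1)$, an accuracy $\eta$, and a deterministic bound $Z$ on the number of evaluations. To *evaluate* a solution is to average
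$$\max\{1,\lceil 2(\sigma/\eta)^2\ln(4Z/\alpha)\rceil\}\tag{1}$$
fresh replications. By the normal tail bound, all evaluations are within $\eta$ of the truth with probability at least $1-\alpha/2$. We then call the run *accurate*. The notation $\tilde O$ hides fixed powers of $\ln(2R/\alpha)$.

**Algorithm 1** (Neighbor descent)

*Step 0.* Take a starting solution $\mathbf x$ and an accuracy $\eta\le\delta/8$.

*Step 1.* Evaluate $\mathbf x$ and its neighbors.

*Step 2.* If some neighbor's estimate is more than $3\delta/4$ below that of $\mathbf x$, and fewer than $2R$ moves have been made, move there and go to Step 1. Otherwise return $\mathbf x$.

In an accurate run, every move lowers $g$ by more than $\delta/2$. The limit on moves is therefore never reached, and the output is a $\delta$-local minimum. Taking $\eta=\delta/8$ gives
$$Q(\mathcal L)=\tilde O\big(DR(1+s)\big).\tag{2}$$
The purpose of an MPA is to avoid this long walk.

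## 3. Lower Bounds

### 3.1. Lipschitz Objectives

The following is our main result. Its proof is in the appendix.

**Proposition 1.** *For every $\varepsilon\in(0,1]$ there is a constant $C=C(\varepsilon)$ with the following property. Suppose that $K\ge1+\varepsilon$, $U\ge R$, and $D\ge C\ln U$. Put $\rho=C/\ln(D/\ln U)$.*

*(a) The minimax cost satisfies*
$$Q(\mathcal L)\ge\frac{DR(1+s)\,n^{-\rho}}{C(\ln U)^5}.$$

*(b) Suppose an algorithm observes exact values at up to $U$ solutions per iteration and runs for at most $Rn^{-\rho}/(C\ln U)$ iterations. Then, for some $g\in\mathcal L$, it returns a $\delta$-local minimum with probability at most $U^{-5}$.*

*Both statements remain true if $g$ is known to have exactly one $\delta$-local minimum $\mathbf x^*$ and to satisfy*
$$\delta\|\mathbf x-\mathbf x^*\|\le g(\mathbf x)-g(\mathbf x^*)\le\Lambda\|\mathbf x-\mathbf x^*\|\quad\text{for all }\mathbf x\in\Theta.\tag{3}$$

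With $U=R$, part (a) nearly matches (2) whenever $D/\ln R$ is large. When $K=1+\varepsilon$, inequality (3) places the optimality gap of each hard objective within a factor $1+\varepsilon$ of a separable convex function.

Part (b) concerns the volume of the MPA. Xu et al. (2013, §3.2.1) find that sampling $m$ solutions multiplies the expected volume of their hyperbox by $(c/(m+1))^D$, with $1\le c\le2$. Suppose an algorithm could merely halve the number of solutions in its MPA at each iteration, while retaining a $\delta$-local minimum throughout with probability $1/2$. It would isolate that solution in $O(D\ln(n+1))$ iterations. For $n=D$ and polynomially many solutions per iteration, part (b) requires $\Omega(D^2/\ln D)$ iterations. Thus even halving is impossible on $\mathcal L$, whatever the geometry of the MPA.

The hard objective is the lower envelope of funnels centered along a hidden path. Each funnel is shallow within one step length of its center and steep beyond. Each step changes a few random coordinates, so it moves almost directly away from any nearby solution chosen in advance. This hides the new funnel nearby. Farther away, the wider funnel of an earlier, longer step hides it. Between consecutive long steps we insert a block of shorter ones, so that the search must work through every scale. Each scale loses a constant factor, which accounts for $n^{-\rho}$.

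### 3.2. Convex Objectives

Convexity cannot remove the quadratic dependence on dimension.

**Proposition 2.** *With the other parameters fixed, $Q(\mathcal L)$ is nondecreasing in $n$. Moreover, if $K\ge1+\varepsilon$ and $D\ge C\ln(DK)$, with $C$ as in Proposition 1, then for every $n$,*
$$Q(\mathcal L_c)\ge\frac{D^2K(1+s)}{C(\ln(DK))^5}.$$

**Proof.** Let $n'\le n$, and let $\pi$ replace each coordinate by its minimum with $n'$. Extend a $\Lambda$-Lipschitz function $f$ on $\{0,\dots,n'\}^D$ by
$$g(\mathbf x)=f(\pi\mathbf x)+\Lambda\|\mathbf x-\pi\mathbf x\|.$$
A unit move changes only one of the two terms, so $g\in\mathcal L$. Since $\Lambda>\delta$, the functions $f$ and $g$ have the same $\delta$-local minima. One replication of $f$ supplies one replication of $g$. This proves monotonicity.

Now take $n'=1$. For $\mathbf b\in\{0,1\}^D$ and $\mathbf x\in\Theta$, the inequality $f(\pi\mathbf x)\ge f(\mathbf b)-\Lambda\|\pi\mathbf x-\mathbf b\|$ gives
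$$g(\mathbf x)\ge f(\mathbf b)+\Lambda\sum_{d:\,b^{(d)}=1}(x^{(d)}-1)-\Lambda\sum_{d:\,b^{(d)}=0}x^{(d)},$$
with equality when $\mathbf b=\pi\mathbf x$. Thus $g$ agrees on $\Theta$ with a maximum of affine functions, and $g\in\mathcal L_c$. Apply Proposition 1(a) on $\{0,1\}^D$ with $U=DK$. □

## 4. Hyperbox Contraction

In this section we construct an MPA whose radius halves at each iteration and which retains a $\delta$-local minimum. We maintain it at polynomial cost for convex objectives in §4.2, and at cost exponential in $D$ for all of $\mathcal L$ in §4.3.

### 4.1. The MPA

Call $\mathbf x$ *$(\theta,E)$-stable* if
$$g(\mathbf y)\ge g(\mathbf x)-\theta\|\mathbf y-\mathbf x\|-E\quad\text{for all }\mathbf y\in\Theta.$$
Every solution is $(0,\Lambda Dn)$-stable. We reduce $E$ while letting $\theta$ grow slowly. This idea comes from Ekeland's (1974) variational principle and the trapping methods of Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023).

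**Lemma 1.** *Let $\mathbf x$ be $(\theta,E)$-stable with $\theta\ge0$, let $\zeta>0$, and put $F(\mathbf y)=g(\mathbf y)+(\theta+\zeta)\|\mathbf y-\mathbf x\|$.*

*(a) Every minimizer of $F$ on $\Theta$ is within distance $E/\zeta$ of $\mathbf x$. If $\theta+\zeta\le\delta$, it is a $\delta$-local minimum of $g$.*

*(b) If $F(\mathbf x')\le\min F+E'$, then $\mathbf x'$ is $(\theta+\zeta,E')$-stable.*

*(c) If $\theta\le\delta/4$, an accurate run of Algorithm 1 from $\mathbf x$ makes at most $4E/\delta$ moves.*

**Proof.** Stability gives $F(\mathbf y)\ge F(\mathbf x)+\zeta\|\mathbf y-\mathbf x\|-E$, and the penalty changes by at most $\theta+\zeta$ between neighbors. This proves (a). Part (b) follows from $F(\mathbf y)\ge F(\mathbf x')-E'$ and the triangle inequality. For (c), the decrease after $k$ moves is at least $k\delta/2$ and at most $k\delta/4+E$. □

### 4.2. The Hyperbox Contraction Algorithm

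For an integer $1\le\tau\le n-1$ and a point $\mathbf p\in[0,n]^D$, define
$$\mathcal H(\mathbf p)=\prod_{d=1}^D\{l^{(d)},\dots,l^{(d)}+\tau-1\},\qquad l^{(d)}=\min\{\max\{\lceil p^{(d)}\rceil,1\},\,n-\tau\}.$$
This hyperbox lies in $\{1,\dots,n-1\}^D$, and its points are within $\tau$ of $\mathbf p$ in each coordinate. Let $\nabla F(\mathbf x)$ have coordinates $F(\mathbf x+\mathbf e_d)-F(\mathbf x)$.

These differences need not form a subgradient, but they nearly do at a uniformly sampled point of the hyperbox. Lee et al. (2018) use the continuous version of this observation.

**Lemma 2.** *Let $F$ be convex on $[0,n]^D$ and $2\Lambda$-Lipschitz on $\Theta$. Let $\mathbf y\in\Theta$ satisfy $\|\mathbf p-\mathbf y\|\le2r$, and let $\mathbf X$ be uniform on $\mathcal H(\mathbf p)$. Then*
$$F(\mathbf X)-F(\mathbf y)\le\langle\nabla F(\mathbf X),\mathbf p-\mathbf y\rangle+2\Lambda D\tau+W,$$
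*where $0\le W\le8\Lambda r$ and $\mathrm E[W]\le8\Lambda r/\tau$.*

**Proof.** Put $c_d=F(\mathbf X+\mathbf e_d)-2F(\mathbf X)+F(\mathbf X-\mathbf e_d)\in[0,4\Lambda]$. Along a line of the hyperbox in direction $d$, these terms telescope to at most $4\Lambda$. Hence $\mathrm E[c_d]\le4\Lambda/\tau$.

The interior point $\mathbf X$ has a subgradient $\mathbf a$. Its $d$th coordinate lies between the backward and forward differences, so $|a^{(d)}|\le2\Lambda$ and $|a^{(d)}-\nabla F(\mathbf X)^{(d)}|\le c_d$. Now use
$$F(\mathbf X)-F(\mathbf y)\le\langle\mathbf a,\mathbf X-\mathbf p\rangle+\langle\mathbf a,\mathbf p-\mathbf y\rangle$$
and take $W=\sum_dc_d|p^{(d)}-y^{(d)}|$. □

We position the hyperboxes by a standard online rule. Let $\mathcal C$ be a nonempty compact convex subset of $\{\mathbf p:\|\mathbf p-\mathbf x\|\le r\}$. The rule chooses $\mathbf p_i\in\mathcal C$ to minimize
$$\sum_{l<i}\langle\mathbf v_l,\mathbf p\rangle+\mu\|\mathbf p-\mathbf x\|_q^2,\qquad q=1+1/\ln(eD).$$
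For a suitable $\mu=\mu(\Lambda,r,m,D)>0$, every sequence with $\|\mathbf v_i\|_\infty\le3\Lambda$ satisfies
$$\frac1m\sum_{i=1}^m\langle\mathbf v_i,\mathbf p_i-\mathbf y\rangle\le12\Lambda r\sqrt{\frac{\ln(eD)}{m}}\quad\text{for all }\mathbf y\in\mathcal C.\tag{4}$$
This is the follow-the-regularized-leader bound (Shalev-Shwartz 2012, Theorem 2.11). It applies because $\|\cdot\|_q^2/(2(q-1))$ is $1$-strongly convex for $\|\cdot\|_q$, and each $\mathbf v_i$ has dual norm at most $3e\Lambda$.

**Algorithm 2** (Hyperbox contraction)

*Step 0.* Choose any $\mathbf x_0\in\Theta$ and set $k=0$. Let
$$P=\lceil\log_2(2n)\rceil,\quad\zeta=\frac{\delta}{4P},\quad\eta=\frac{\zeta}{100},\quad\tau=\Big\lceil\frac{100\Lambda}{\zeta}\Big\rceil,\quad m=\Big\lceil\tau^2\ln\frac{2eDP}{\alpha}\Big\rceil.$$

*Step 1.* Let $E_k=2^{-k}\Lambda Dn$. If $E_k<20\Lambda D\tau$, run Algorithm 1 from $\mathbf x_k$ and return its output. Otherwise let $r_k=E_k/\zeta$ and
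$$\mathcal C_k=\{\mathbf p\in[0,n]^D:\|\mathbf p-\mathbf x_k\|\le r_k\},\qquad F_k(\mathbf y)=g(\mathbf y)+(k+1)\zeta\|\mathbf y-\mathbf x_k\|.$$

*Step 2.* For $i=1,\dots,m$, choose $\mathbf p_i\in\mathcal C_k$ by the online rule and sample $\mathbf X_i$ uniformly from $\mathcal H(\mathbf p_i)$. Evaluate $\mathbf X_i$ and all $\mathbf X_i+\mathbf e_d$, and let $\mathbf v_i$ be the resulting estimate of $\nabla F_k(\mathbf X_i)$.

*Step 3.* Let $\mathbf x_{k+1}$ be the $\mathbf X_i$ with the smallest estimate of $F_k$. Increase $k$ by one and go to Step 1.

**Proposition 3.** *For every $g\in\mathcal L$, Algorithm 2 uses $\tilde O(DR(1+s))$ replications and returns a $\delta$-local minimum with probability at least $1-\alpha$. If $g\in\mathcal L_c$, then with probability at least $1-\alpha$ it returns such a solution after $\tilde O(D^2K^2(1+s))$ replications, and every $\mathcal C_k$ contains a $\delta$-local minimum.*

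**Proof.** Step 2 runs only if $2^{-k}n\ge20\tau$. In that case $\tau\le n-1$, $K\le n$, and $k+1\le P$. Its total number of evaluations is at most $Pm(D+1)=\tilde O(DK^2)$, which is then $\tilde O(DR)$. By (1), an evaluation costs $\tilde O(1+s)$ replications. The first assertion follows from the analysis of Algorithm 1.

Let $g\in\mathcal L_c$, and suppose that $\mathbf x_k$ is $(k\zeta,E_k)$-stable, as it is for $k=0$. Fix a minimizer $\mathbf y$ of $F_k$ on $\Theta$. By Lemma 1(a), $\mathbf y$ is a $\delta$-local minimum in $\mathcal C_k$. Lemma 2 applies to $F_k$ at each $i$, conditionally on the past, and gives variables $W_i$. By the Azuma–Hoeffding inequality,
$$\frac1m\sum_iW_i\le\frac{16\Lambda r_k}{\tau}$$
except with probability $\exp(-2m/\tau^2)\le\alpha/(2P)$.

In an accurate run, $\|\mathbf v_i-\nabla F_k(\mathbf X_i)\|_\infty\le2\eta$, so (4) applies. Step 3 loses at most $2\eta$ relative to the average of the $F_k(\mathbf X_i)$. Since $\Lambda r_k/\tau\le E_k/100$,
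$$\begin{aligned}F_k(\mathbf x_{k+1})-F_k(\mathbf y)&\le\frac{12\Lambda r_k}{\tau}+4\eta r_k+2\Lambda D\tau+\frac{16\Lambda r_k}{\tau}+2\eta\\&\le(0.12+0.04+0.10+0.16+0.02)E_k<E_{k+1}.\end{aligned}$$
Lemma 1(b) completes the induction. The total failure probability is at most $\alpha$.

By Lemma 1(c), the final descent makes at most $80KD\tau=\tilde O(DK^2)$ moves. Each visit to its Step 1 takes at most $2D+1$ evaluations. □

Stopping Algorithm 2 when it exceeds the second bound shows that $Q(\mathcal L_c)=\tilde O(D^2K^2(1+s))$.

### 4.3. Low-Dimensional Problems

Some condition on dimension is necessary in Proposition 1.

**Proposition 4.** *For an absolute constant $c$ and all $D,n\ge1$,*
$$Q(\mathcal L)\le(1+s)\big(cK\log_2(2n)\big)^{D+4}.$$

**Proof.** Keep the definitions in Algorithm 2, with $\alpha=0.1$. For $k=0,\dots,P-1$, let $h_k=\max\{1,\lfloor E_k/(8\Lambda D)\rfloor\}$. Evaluate every point of $\mathcal C_k\cap(\mathbf x_k+h_k\mathbb Z^D)$, and let $\mathbf x_{k+1}$ have the smallest estimate of $F_k$.

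Suppose the run is accurate and $\mathbf x_k$ is $(k\zeta,E_k)$-stable. Round a minimizer of $F_k$ to this grid, coordinatewise toward $\mathbf x_k$. The rounded point lies in $\mathcal C_k$, and its value is larger by at most $2\Lambda D(h_k-1)\le E_k/4$. Also $2\eta\le E_k/4$, because $E_k\ge\Lambda D/2$. Lemma 1(b) again advances the induction. Since $E_P\le\Lambda D/2$, Algorithm 1 needs at most $2KD$ moves from $\mathbf x_P$, and we impose that limit.

We have $r_k/h_k\le64KPD$. An $\ell_1$ ball of radius $a$ about the origin contains at most $2^D\binom{\lfloor a\rfloor+D}{D}$ integer points, so each iteration evaluates at most $(400KP)^D$ solutions. Thus $Z=O(P(400KP)^D)$, and multiplying by (1) gives the bound. □

### 4.4. Comparison

**Corollary 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) Fix $\varepsilon>0$. If $K\ge1+\varepsilon$, $D\to\infty$, and $\ln R=o(D)$, then*
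$$Q(\mathcal L)=(1+s)(D^2nK)^{1+o(1)}.$$
*If also $n$ and $K$ are polynomially bounded in $D$, then $Q(\mathcal L)$ is within a polylogarithmic factor of $D^2nK(1+s)$.*

*(b) Fix $K>1$ and $a\in(0,1)$. There is $c>0$ such that $Q(\mathcal L)\ge\min\{n^a,e^{cD}\}$ for all $n$ and all sufficiently large $D$.*

*(c) Fix $K>1$ and $s$, and let $n\to\infty$. Then $Q(\mathcal L)\le n^{o(1)}$ if $D=o(\ln n/\ln\ln n)$, and $Q(\mathcal L)\ge n^{1-o(1)}$ if $D/\ln n\to\infty$.*

*(d) Fix $K>1$. For sufficiently large $D$, $Q(\mathcal L_c)$ equals $D^2(1+s)$ up to a factor polylogarithmic in $Dn$.*

**Proof.** For (a), combine (2) with Proposition 1(a) for $U=R$. Here $\rho\to0$, and $n^\rho=O(1)$ in the polynomial case.

For (b), use monotonicity to replace $n$ by $\min\{n,\lceil e^{c'D}\rceil\}$. For small enough $c'$ and large $D$, Proposition 1(a) applies with $\rho\le(1-a)/2$, and its bound exceeds the $a$th power of the reduced range. Take $c=ac'$.

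Part (c) follows from Proposition 4 and (a). Part (d) follows from Propositions 2 and 3. □

## 5. Conclusion

For Lipschitz objectives on a box, with $\Lambda/\delta$ bounded away from one and $\ln R=o(D)$, no algorithm improves the worst-case cost of neighbor descent by more than a subpolynomial factor. Fast contraction of an MPA can therefore be justified only by further structure in the objective. Unimodality is not enough, but convexity is. For fixed $\Lambda/\delta$, convexity reduces the dependence on the range to a polylogarithmic one and leaves the dependence on dimension quadratic.

The constants in our proofs are large, so the results describe scaling and do not rank algorithms at moderate dimensions such as $D=20$. Two gaps remain. The transition dimension is located only within a factor of about $\ln\ln n$, and the bounds for convex objectives differ by a factor of $K$ when $K$ grows. Extending Proposition 3 to general linear constraints is also open.

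## Appendix. Proof of Proposition 1

### A.1. The Hard Objectives

Set
$$\gamma=(1+\varepsilon/3)\delta,\quad\beta=\frac{\gamma}{\Lambda-\gamma},\quad A=8\lceil1+2/\varepsilon\rceil,\quad w=\lceil64A^4\ln U\rceil,\quad B=\frac{D}{8A^2w}.$$
Since $K\ge1+\varepsilon$, we have
$$8(1+\beta)\le A,\qquad\varepsilon K/4\le1/\beta\le K.$$
Take $C$ large enough that $B\ge64A^2$ and $B^2\ge D/\ln U$.

If $n<8A$, set $J=0$ and $M=1$. Otherwise set $J=\lceil\ln n/\ln B\rceil$, so that
$$8A\le\min\{n,\sqrt B\}\le n^{1/J}\le B.$$
In this case let $\nu$ be the largest even integer with $4A\nu\le n^{1/J}$, and let $M=2A\nu$. Then $\nu\ge n^{1/J}/(8A)$, $A\nu\le B$, and $M^J\le n/2$.

In both cases $\sum_{j=0}^JM^j\le n$. Put $\nu_j=\nu$ for $j<J$ and $\nu_J=2\lfloor B/(16\beta)\rfloor$. These are positive even integers, and
$$2+4\beta\nu_j\le B\qquad(0\le j\le J).\tag{5}$$

**The path.** Maintain bits $b_{jd}$, initially zero, for $0\le j\le J$ and $1\le d\le D$. They represent the feasible point with $d$th coordinate $\sum_jb_{jd}M^j$. A *level-$j$ step* consists of $w$ successive flips. Each flip chooses $d$ independently and uniformly and changes $b_{jd}$. The nominal *length* of the step is $\ell_j=wM^j$, which bounds its displacement.

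A *level-$j$ block* consists of $\nu_j$ *segments*. Each segment is a level-$j$ step followed by a level-$(j-1)$ block, and a block of level $-1$ is empty. The path is one level-$J$ block.

The length of a level-$j$ block is $L_j=\nu_j(\ell_j+L_{j-1})$, with $L_{-1}=0$. By induction,
$$L_j\le2\nu_j\ell_j\quad(0\le j\le J),\qquad\frac{\ell_j}{2A}\le L_{j-1}\le\frac{\ell_j}{A}\quad(1\le j\le J).\tag{6}$$

Number the steps $u=1,\dots,T$. Let $\mathbf z_u$ be the position after step $u$, let $\lambda_u$ be the length of that step, and let $p_u=\lambda_1+\dots+\lambda_u$. Set $\mathbf z_0=\mathbf 0$, $p_0=0$, and $\lambda_0=\infty$. By (6) and $Bw\le D$,
$$T\le p_T\le Dn/\beta\le R.$$

Call $t$ a *checkpoint* if step $t+1$ has level $0$ and, for every $j$, lies in the first $\nu_j/2$ segments of its level-$j$ block. Every checkpoint satisfies $t+2\le T$. The number of checkpoints is
$$I=\prod_{j=0}^J\frac{\nu_j}{2}\ge\frac{Bn}{32\beta}(16A)^{-1-\ln n/\ln B}\ge\frac{c_1Rn^{-\rho}}{w},\tag{7}$$
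where $c_1>0$ depends only on $\varepsilon$ and we take $C\ge2\ln(16A)$.

**The objective.** For $\mathbf x\in\Theta$, write $d_u=\|\mathbf x-\mathbf z_u\|$ and define
$$\phi_u(\mathbf x)=\beta(d_u-p_u)+(d_u-\lambda_u)_+,\qquad g_t=\frac\gamma\beta\min_{0\le u\le t}\phi_u,\qquad g=g_T.$$
Since $g_t(\mathbf x)\le\gamma\|\mathbf x\|$, we have
$$g_t\ge-\gamma p_t,\qquad g(\mathbf z_T)=-\gamma p_T,\qquad0\le g_t-g\le\gamma(Dn+p_T)\le\delta R.\tag{8}$$

**Lemma 3.** *For every path, $g\in\mathcal L$, its only $\delta$-local minimum is $\mathbf x^*=\mathbf z_T$, and (3) holds.*

**Proof.** Each $(\gamma/\beta)\phi_u$ is Lipschitz with constant $\gamma(1+\beta)/\beta=\Lambda$, and so is their minimum.

Let $\mathbf x\ne\mathbf z_T$, and let $u$ be the largest index attaining the minimum at $\mathbf x$. If $\mathbf x=\mathbf z_u$, then $u<T$ and $\phi_{u+1}(\mathbf x)\le-\beta p_u=\phi_u(\mathbf x)$, contradicting the choice of $u$. So a unit move toward $\mathbf z_u$ is available. It lowers $\phi_u$ by at least $\beta$, and hence lowers $g$ by at least $\gamma>\delta$. Repeating such moves must lead to $\mathbf z_T$, which gives the left inequality in (3). □

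### A.2. What One Solution Reveals

Put $\xi=U^{-7}$.

**Lemma 4.** *Let $t$ be a checkpoint. Condition on the first $t$ steps, and fix $\mathbf x\in\Theta$.*

*(a) With probability at least $1-\xi$, we have $g(\mathbf x)=g_{t+1}(\mathbf x)$ and, if $d_t\ge w/2$, also $g(\mathbf x)=g_t(\mathbf x)$.*

*(b) If $d_t<w/2$, then $0\le g_t(\mathbf x)-g_{t+1}(\mathbf x)\le2\gamma w$, and this difference is nonzero with probability at most $2w^2/D$.*

**Proof.** Call step $u$ *near* if $d_{u-1}\le B\lambda_u$, and *outward* if $d_u\ge d_{u-1}+(1-A^{-2})\lambda_u$.

During a near step of level $j$, the current position $\mathbf z$ stays within $2B\ell_j$ of $\mathbf x$. A flip in coordinate $d$ increases the distance by at least $M^j(1-2Y)$, where
$$Y=\min\{1,\,|x^{(d)}-z^{(d)}|/M^j\}.$$
Given the earlier flips, $Y$ has mean at most $2Bw/D=A^{-2}/4$. If the step is not outward, its $w$ values of $Y$ sum to more than $wA^{-2}/2$. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-wA^{-4}/8)\le U^{-8}$. Since $T\le U$, with probability at least $1-\xi$ every near step after $t$ is outward. We prove (a) on this event.

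Define $\psi_u=(1+\beta)d_u-\beta p_u$, so that
$$\phi_u=\psi_u-\min\{d_u,\lambda_u\}.$$
The triangle inequality and the definition of an outward step give
$$\psi_v\le\psi_u+(1+2\beta)(p_u-p_v)\quad\text{for }v\le u,\tag{9}$$
$$\psi_u\ge\psi_{u-1}+\Big(1-\frac1{8A}\Big)\lambda_u\quad\text{if step }u\text{ is outward.}\tag{10}$$

Let $u\ge t+2$, or let $u=t+1$ and $d_t\ge w/2$. It suffices to find $v<u$ with $\phi_v\le\phi_u$. Let $j$ be the level of step $u$.

First suppose that $d_u\ge\ell_j+2\beta L_j$. Let $v$ be the index immediately before the level-$j$ block containing $u$. Either $v=0$ or step $v$ has level $j+1$. In both cases, (6) gives $\lambda_v\ge AL_j\ge\ell_j+(1+2\beta)L_j$. Therefore
$$\phi_v\le\beta(d_u-p_u)+2\beta L_j+(d_u+L_j-\lambda_v)_+\le\beta(d_u-p_u)+d_u-\ell_j=\phi_u.$$

Now suppose that $d_u<\ell_j+2\beta L_j$. By (5) and (6), step $u$ is near, and hence outward. Then (10) gives $\phi_u\ge\psi_{u-1}-\ell_j/(8A)$. It remains to find $v<u$ with
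$$\phi_v\le\psi_{u-1}-\frac{\ell_j}{8A}.\tag{11}$$

*Case 1: $u=t+1$.* Here $\ell_j=w$ and $\min\{d_t,\lambda_t\}\ge w/2$, so $v=t$ works.

*Case 2: $u\ge t+2$, and step $u-1$ has level at least $j$.* That step comes after $t$, so it is either outward or not near. Either way $d_{u-1}\ge\lambda_{u-1}/2\ge\ell_j/2$, and $v=u-1$ works.

*Case 3: $u\ge t+2$, and step $u-1$ has level less than $j$.* Then $j\ge1$. Step $u$ immediately follows a level-$(j-1)$ block of length $h=L_{j-1}$, and that block follows a level-$j$ step $v_0$.

If $d_{v_0}\ge Ah/4$, then $\min\{d_{v_0},\lambda_{v_0}\}\ge Ah/4$ by (6). Using (9),
$$\phi_{v_0}\le\psi_{u-1}+(1+2\beta-A/4)h\le\psi_{u-1}-h.$$
Since $h\ge\ell_j/(2A)$, the choice $v=v_0$ works.

If $d_{v_0}<Ah/4$, the path from $\mathbf z_{v_0}$ to $\mathbf z_{u-1}$ stays within
$$(A/4+1)h\le A\nu\ell_{j-1}\le B\ell_{j-1}$$
of $\mathbf x$. All level-$(j-1)$ steps of the block are therefore near. The last $\nu/2$ segments of the block come after $t$: either the block begins after step $t+1$, or it contains that step in its first half because $t$ is a checkpoint. By (6), (9), and (10), each of these segments increases $\psi$ by at least
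$$\Big(1-\frac1{8A}\Big)\ell_{j-1}-(1+2\beta)L_{j-2}\ge\frac{\ell_{j-1}}2.$$
Let $v$ be the index immediately before these segments. Then
$$\phi_v\le\psi_v\le\psi_{u-1}-\frac{\nu\ell_{j-1}}4=\psi_{u-1}-\frac{\ell_j}{8A}.$$
This proves (11), and hence (a).

For (b), $d_t<\lambda_t$ gives $\phi_t=\beta(d_t-p_t)$, while $\phi_{t+1}\ge\beta(d_t-p_t-2w)$. This bounds the difference. Throughout step $t+1$, the current position differs from $\mathbf x$ in fewer than $2w$ coordinates. With probability at least $1-2w^2/D$, no flip selects a coordinate in which they currently differ. In that case $d_{t+1}=d_t+w$, so $\phi_{t+1}=\psi_t\ge\phi_t$. □

### A.3. Distinguishing Two Objectives

For $a\ge0$, let $\omega(a)=\min\{1,a^2/\sigma^2\}$, read as $\mathbf 1\{a>0\}$ if $\sigma=0$. This function is nondecreasing, and $\omega(ca)\le c^2\omega(a)$ for $c\ge1$. Let $N_f(\mathbf x)$ be the expected number of replications that a given algorithm takes at $\mathbf x$ under objective $f$.

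The next lemma adapts Aaronson's (2006) relational adversary argument to normal observations.

**Lemma 5.** *Suppose that $f$ and $f'$ have no $\delta$-local minimum in common, and that an algorithm succeeds with probability at least $0.9$ on each. Then*
$$\sum_{\mathbf x}\omega(|f(\mathbf x)-f'(\mathbf x)|)\min\{N_f(\mathbf x),N_{f'}(\mathbf x)\}\ge0.3.$$

**Proof.** A history consists of the algorithm's random seed and its first $k$ observations, padded with a dummy symbol after stopping. Let $a_k$ and $a_k'$ be its densities under $f$ and $f'$ with respect to a common product measure. Put
$$H_k=\int\frac{a_ka_k'}{a_k+a_k'},$$
with $0/0=0$. Then $H_0=1/2$.

Consider a history after which $\mathbf x$ is simulated. Let $\varphi$ and $\varphi'$ be the two observation densities, and put $\Delta_{\mathbf x}=|f(\mathbf x)-f'(\mathbf x)|$. Integrating over the next observation and using the Cauchy–Schwarz inequality,
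$$\int\frac{a_ka_k'\varphi\varphi'}{a_k\varphi+a_k'\varphi'}\ge\frac{a_ka_k'}{a_k+a_k'}\Big(\int\sqrt{\varphi\varphi'}\Big)^2\ge\frac{a_ka_k'}{a_k+a_k'}\big(1-\omega(\Delta_{\mathbf x})\big).$$
Here the squared integral is $\exp(-\Delta_{\mathbf x}^2/(4\sigma^2))$ if $\sigma>0$, and $\mathbf 1\{\Delta_{\mathbf x}=0\}$ if $\sigma=0$.

Let $S_{k,\mathbf x}$ be the event that replication $k+1$ is taken at $\mathbf x$. Since $aa'/(a+a')\le\min\{a,a'\}$,
$$H_k-H_{k+1}\le\sum_{\mathbf x}\omega(\Delta_{\mathbf x})\min\{\Pr\nolimits_f(S_{k,\mathbf x}),\Pr\nolimits_{f'}(S_{k,\mathbf x})\}.$$
Summing over $k$ shows that the sum in the lemma is at least $1/2-H_k$ for every $k$.

Finally, let $O_k$ be the event that the algorithm returns a $\delta$-local minimum of $f$ within $k$ replications. Then $H_k\le\Pr_f(O_k^c)+\Pr_{f'}(O_k)$, and the limit of the right side is at most $0.2$. □

### A.4. The Number of Replications

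Consider an algorithm that succeeds with probability at least $0.9$, at expected cost at most $\bar N$, on every objective of §A.1.

We first show that a solution is close to few checkpoints. Let
$$V=\max_{\mathbf x\in\Theta}\#\{\text{checkpoints }t:\|\mathbf x-\mathbf z_t\|<w/2\}.$$
Apply Lemma 4(a) at each checkpoint with $\mathbf x=\mathbf z_t$. Except with probability $I\xi$, every checkpoint satisfies $g(\mathbf z_t)\ge-\gamma p_{t+1}$. If $u\ge t+2$ and $\|\mathbf z_u-\mathbf z_t\|<w$, we would instead have
$$g(\mathbf z_t)<\gamma(w-p_u)\le-\gamma p_{t+1}.$$
So $V\le2$ outside the exceptional event. Since $V\le I\le U$,
$$\mathrm E[V]\le2+I^2\xi\le3.\tag{12}$$

Now choose a checkpoint $t$ uniformly. Generate two paths that share their first $t$ steps and use independent flips afterward, and let $g$ and $g'$ be their objectives. The pair is exchangeable, and each path is independent of $t$.

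Condition on $t$ and the first path, and apply Lemma 4(a) to the second path at $\mathbf x=\mathbf z_T$. With probability at least $1-\xi$,
$$g'(\mathbf z_T)\ge-\gamma p_{t+1}>-\gamma p_T,$$
so the two paths have different endpoints. Lemmas 3 and 5 and exchangeability give
$$\begin{aligned}0.2&\le\mathrm E\sum_{\mathbf x}\omega(|g(\mathbf x)-g'(\mathbf x)|)\min\{N_g(\mathbf x),N_{g'}(\mathbf x)\}\\&\le2\,\mathrm E\sum_{\mathbf x}N_g(\mathbf x)\,\omega\big((g(\mathbf x)-g'(\mathbf x))_+\big).\end{aligned}\tag{13}$$

Because $g\le g_t=g_t'$, we have $(g-g')_+\le g_t'-g'$. Condition again on $t$ and the first path, which fixes $N_g$. By Lemma 4, (8), and $\gamma\le4\delta/3$, the conditional mean of $\omega(g_t'(\mathbf x)-g'(\mathbf x))$ is at most
$$\omega(\delta)\Big(R^2\xi+\frac{15w^4}{D}\,\mathbf 1\{\|\mathbf x-\mathbf z_t\|<w/2\}\Big).$$
For a fixed first path, the average of the indicator over $t$ is at most $V/I$, and $\sum_{\mathbf x}N_g(\mathbf x)\le\bar N$. Also $R^2\xi\le1/(DI)$, because $D,I\le R\le U$. Hence (12) and (13) yield
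$$0.1\le\omega(\delta)\,\bar N\,\frac{46w^4}{DI}.$$
Since $1/\omega(\delta)=\max\{1,s\}\ge(1+s)/2$,
$$\bar N\ge\frac{DI(1+s)}{920\,w^4}.$$
Together with (7) and $w\le65A^4\ln U$, this proves part (a) for sufficiently large $C$.

### A.5. The Number of Iterations

We use a truncation argument of the kind familiar from parallel lower bounds (Nemirovski 1994). Let $t_1<\dots<t_I$ be the checkpoints. By (7), for sufficiently large $C$ the algorithm in part (b) uses at most $I-1$ iterations.

Fix its random seed, and consider a modified run in which iteration $i$ is answered with $g_{t_i+1}$. Since $t_i+1\le t_{i+1}$, the solutions requested in iteration $i$ depend only on the first $t_i$ steps of the path. The output $\hat{\mathbf x}$ depends only on the first $t_I$ steps.

By Lemma 4(a) and a union bound, except with probability $IU\xi\le U^{-5}$, every answer agrees with $g$ and
$$g(\hat{\mathbf x})=g_{t_I+1}(\hat{\mathbf x})>-\gamma p_T.$$
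In that case the true run coincides with the modified run, and its output is not $\mathbf z_T$. The success probability, averaged over paths and seeds, is therefore at most $U^{-5}$, and the same bound holds for some fixed path. This proves part (b).

Both parts use only the objectives of Lemma 3, which proves the final assertion of Proposition 1. □
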